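# Dual-Decomposed Learning at the Cost of the Sparsest Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural SVMs with large output domains can be trained with Factorwise Maximization Oracles (FMOs) in place of inference. This is fast in practice because the messages between factors stay sparse, but existing guarantees do not explain the effect. We determine when sparsity of the *optimal* messages is enough. On a chain of length $L$ with integer scores bounded by $W$, we find messages at least as good as the best $k$-sparse messages, using $\mathrm{poly}(k,\log L,\log W)$ oracle calls per factor, however many labels there are. We then train chain models with $d$ parameters to accuracy $\epsilon$ with $\mathrm{poly}(k,d,\log(1/\epsilon))$ calls per factor, up to logarithms of the data size. This bound has no condition number, and it needs sparsity only at the optimum. Both results fail beyond chains. A tree with $n$ factors can require $n^{2-\eta}$ calls when $k=O(\log^2 n)$, and a loopy graph with five factors can require $2^{\Omega(k)}$ calls.

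## 1 Introduction

Standard methods for training a structured predictor call an inference routine at every step [9]. When each output takes one of $K$ labels, Viterbi decoding of a chain costs $K^2$ per position, which is prohibitive when $K$ is the size of a vocabulary. Meshi et al. [11, 12] removed this subroutine by optimizing the parameters jointly with the messages of a dual decomposition. Yen et al. [15] showed that the joint problem can be solved by maximizing over one factor at a time. They obtained large speedups because their messages were nonzero on only a few *active* labels.

That sparsity is an empirical observation. The analysis in [15] bounds the active sets by the number of iterations, and its linear rate, revisited in [4], has geometric constants that depend on the instance. The general method of Dong et al. [2] has no such constants, but makes $\tilde O(K+d)$ calls per factor. Some dependence on $K$ is unavoidable in the worst case, since two factors sharing a variable can encode set disjointness. This leaves a basic question: *if the solution has sparse messages, can it be found at a cost that depends on the sparsity and not on the domain?*

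The question is already open for inference. Coarse-to-fine dynamic programming [13], staggered decoding [8] and column generation [1] all grow a set of active labels until optimality is certified. A hitting-set argument, similar to the analysis of the threshold algorithm [3], shows that such a scheme needs $O(kL)$ labels per position (Theorem 3). This is vacuous once the chain is longer than the number of labels. We know of no earlier guarantee that is polynomial in $k$ and nearly linear in $L$.

We make three contributions. First, we give such a guarantee for chains. Its main ingredient is a combinatorial lemma: only polynomially many labels in $k$, times a logarithm, need to be followed across any one position. Second, we extend the guarantee to training. Exact inference may be expensive at every iterate, so we construct cutting planes that are valid for all sparse solutions, although they need not be valid for the true loss. Third, we prove lower bounds that separate chains, trees and loopy graphs. For $n$ factors and bounded degrees, the oracle calls per factor are as follows.

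| Graph | Sufficient | Necessary |
|---|---|---|
| chain | $\mathrm{poly}(k,\log n,\log W)$ | |
| tree | $\mathrm{poly}(k,n)$ | $n^{1-\eta}$, with $k=O(\log^2 n)$ |
| general | $2^{O(kn)}$ | $2^{\Omega(k)}$, with $n=5$ |

The results are theoretical, and we have not optimized the polynomials.

## 2 Problem Formulation

An example is a factor graph whose variables have at most $K$ labels each. Factor $f$ has score
$$\theta_f(y_f;w)=\langle w,\phi_f(y_f)\rangle+\delta_f(y_f),\qquad w\in\mathbb R^d,$$
where $\phi_f$ and $\delta_f$ vanish on the true labeling. The offset $\delta_f$ holds the task loss and any fixed penalties, so it may have either sign. *Messages* are functions $\lambda_{jf}$ on the labels of variable $j$, with $\sum_{f\ni j}\lambda_{jf}=0$. They give the upper bound
$$D(w,\lambda)=\sum_f\max_{y_f}\Big(\theta_f(y_f;w)+\sum_{j\in f}\lambda_{jf}(y_j)\Big).\tag{1}$$
Its minimum over $\lambda$ is the LP-relaxed structured hinge loss, which is exact on trees. Training minimizes
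$$P(w,\lambda)=\tfrac12\|w\|^2+C\sum_i D_i(w,\lambda_i),\tag{2}$$
where $i$ ranges over the examples.

An FMO call takes $f$, $w$ and messages for $f$. It returns a maximizer of the $f$-th term of (1), with its features and offset. We specify each message by a constant and a short list of exceptions. Very negative values exclude labels, so a call can also look up one score. We count these lookups as calls.

Messages are *supported on* sets $A=(A_j)$ if each $\lambda_{jf}$ vanishes outside $A_j$. They are *$k$-sparse* if this holds with all $|A_j|\le k$. Let $D_k(w)$ be the minimum of (1) over $k$-sparse messages. Let $P_k$ be the minimum of (2) over $w$ and $k$-sparse messages. If training has a $k$-sparse optimum, then $P_k$ is the optimal value. Our algorithms compete with $D_k$ and $P_k$ on every instance.

We use one standard consequence of LP duality.

**Fact 1.** *The minimum of (1) over messages supported on $A$ equals the maximum of $\sum_f\mathbb E_{q_f}\theta_f$ over distributions $q_f$ whose marginals agree on every label in every $A_j$.*

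This is the LP relaxation of the *collapsed model*, in which the labels outside $A_j$ are merged into one label with the best of their scores. On a forest, dynamic programming gives optimal messages and an optimal *pseudo-labeling*. A pseudo-labeling chooses one configuration per factor. At each variable $j$, either all factors use the same label of $A_j$, or they all use labels outside $A_j$.

## 3 Learning with Sparse Messages on Chains

List the $2L-1$ unigram and bigram factors of a chain in their natural order. Between consecutive factors, place a *layer* holding a copy of the labels of their common variable. This gives layers $1,\dots,n$, with $n=2L-2$. Add a source $s$ before them and a sink $z$ after them.

Each configuration of a factor is now an edge, weighted by its score. A unigram factor joins the two copies of each label, or joins a label to $s$ or $z$. Labelings are exactly the paths from $s$ to $z$. We also introduce a formal node $*_j$ for each layer $j$.

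A *potential* is a function $\pi$ such that every edge $(a,b)$ has weight at most $\pi(b)-\pi(a)$. It is *$k$-sparse* if, in each layer $j$, it equals a default value $\pi(*_j)$ on all but $k$ *exceptional* labels. Any $k$-sparse messages give a $k$-sparse potential with $\pi(z)-\pi(s)=D(w,\lambda)$ (Lemma 1).

### 3.1 Witnesses

To compete with unknown sparse messages, we derive inequalities that every sparse potential satisfies. Fix an integer $t\ge2$. A *witness* from node $u$ to node $v$ is one of the following.

1. A path from $u$ to $v$, with its weight.
2. A concatenation of witnesses, with the sum of their weights. The empty concatenation has weight 0.
3. A *quorum* of $t$ witnesses, with the smallest of their weights. Its members either all start at $u$, or start at $t$ distinct labels of one layer $i$, in which case $u=*_i$. Likewise, they either all end at $v$, or end at $t$ distinct labels of one later layer $j$, in which case $v=*_j$. At least one side must use distinct labels.

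If $t>2k$, some member of each quorum avoids the exceptional labels at its distinct ends. Hence a witness has weight at most $\pi(v)-\pi(u)$ for every $k$-sparse potential.

The algorithm activates labels and records witnesses. Let $H(u,v)$ be the largest weight of a concatenation of recorded witnesses from $u$ to $v$. A *route* is a path whose interior labels are all active.

An interval of layers is *settled* if every path inside it, from an inactive label of layer $i$ to an inactive label of layer $j$, has weight at most $H(*_i,*_j)$. Further activations preserve this property.

### 3.2 Divide and Conquer via Factorwise Oracles

We settle an interval by settling its two halves and then treating the paths that meet the middle layer $m$. Algorithms 1 and 2 are written for one direction and are also used in mirror image.

**Beams** A beam search of width $t$ handles all paths that leave one given label.

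> **Algorithm 1** Beam$(e,I)$, where $I$ is settled and begins just after the layer of $e$
>
> For each layer $j$ of $I$, from left to right:
> 1. Activate the $t$ inactive labels of layer $j$ with the heaviest routes from $e$. If fewer have a route, activate all that do.
> 2. If $t$ were found, record their quorum from $e$ to $*_j$.

**Sweeps** We can afford beams from only a few labels of layer $m$. A sweep selects these labels and certifies that the others need no beam.

> **Algorithm 2** Sweep$(I,m)$, where $I=[p,m-1]$ is settled
>
> Set $Z=\emptyset$. For $i=m-1,\dots,p$:
> 1. Set $E=\emptyset$. Repeat $t$ times, or until impossible: take a heaviest route from an inactive label of layer $i$ to a label of layer $m$ outside $E$, activate its start, and add its end to $E$.
> 2. For each $e\in E\setminus Z$, activate the $t^2+t$ inactive labels of layer $i$ with the heaviest routes to $e$, or all that have a route if there are fewer. If $t^2+t$ were found, their routes form a *bundle*.
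> 3. Record a heaviest witness from $*_i$ to $*_m$ in the coarse graph $\Gamma_i$. Let $\Phi(i)$ be its weight, or $-\infty$ if none exists.
> 4. For each bundle of step 2 whose routes are all heavier than $\Phi(i)$, add its end to $Z$ and *mark* layer $i$.
>
> Return $Z$.

The coarse graph keeps the running time nearly linear in $L$. After step 2 at layer $m-1$, let $Y$ consist of $E$ and the $t$ best out-neighbors of each active label of that layer. Step 1 excludes fewer than $t$ ends, so at later iterations we can, and do, choose its ends in $Y$.

The layers of $\Gamma_i$ are the active labels of layer $i$, the active labels of each layer marked so far in this sweep, and $Y$. Labels in consecutive layers of $\Gamma_i$ are joined by their heaviest route, if they have one.

> **Algorithm 3** Settle$([p,q])$
>
> If $p>q$, return. Otherwise let $m=\lfloor(p+q)/2\rfloor$.
> 1. Call Settle$([p,m-1])$ and Settle$([m+1,q])$.
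> 2. Sweep both halves from layer $m$. Let $Z$ be the union of the two outputs.
> 3. Activate $Z$, and run a beam from each $e\in Z$ through each half.

The full algorithm settles $[1,n]$, runs beams from $s$ and from $z$ through $[1,n]$, and solves the collapsed chain on the active labels.

**Shared bigram tables** For the indicator factors of [15], an FMO call with $a$ exceptions takes $O(a^2)$ time in the worst case, after $O(K^2\log K)$ preprocessing. Sorted rows and columns handle the entries with an exceptional coordinate. For the remaining entries, break ties consistently and store one sorted list for each power of two $a$. It contains the entries that are among the top $a+1$ of both their row and their column. The best entry outside $a$ rows and $a$ columns is on this list, and at most $2a(a+1)$ entries precede it.

### 3.3 Complexity Analysis

**Theorem 1** (Inference). *Consider a chain of length $L\ge2$ with integer scores of magnitude at most $W$. For every $k\ge1$, a deterministic algorithm finds $a$-sparse messages $\lambda$ with*
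$$D(w,\lambda)\le D_k(w),\qquad a=O\big(k^3\log L\,\log(LW)\big).$$
*It makes $O(ka^2)$ FMO calls per factor and takes $L\cdot\mathrm{poly}(a)$ further time.*

Say that messages *decode* if every term of (1) has a unique maximizer and these maximizers form a labeling. Let $k^*$ be the least sparsity of decoding messages, or $K$ if there are none.

**Corollary 1** (Exact decoding). *After a shared bigram table has been preprocessed, an exact MAP labeling can be found in time $\tilde O(LK)+L\cdot\mathrm{poly}(k^*,\log(LW))$, without knowing $k^*$.*

**Theorem 2** (Training). *Suppose all examples are chains, with $N$ factors in total. Let $G\ge2$ bound $C$, the feature norms and the magnitudes of the offsets. For every $k\ge1$ and $\epsilon\in(0,1)$, a Las Vegas algorithm finds $(\hat w,\hat\lambda)$ with*
$$P(\hat w,\hat\lambda)\le P_k+\epsilon .$$
*It makes $Q=\mathrm{poly}(k,d,\log(NG/\epsilon))$ FMO calls per factor and takes expected further time $N\cdot\mathrm{poly}(Q)$.*

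Theorem 2 assumes nothing about the messages at the iterates. It is informative when $d$ is small compared with $K$, as when labels are described by shared features. For a free bigram table, where $d\ge K^2$, it gives no improvement. In that case Corollary 1 can replace Viterbi decoding inside any existing trainer, at a cost set by the sparsity at the iterates.

## 4 Beyond Chains

On every graph, sparsity gives some bound that is independent of $K$.

**Theorem 3.** *Consider a graph with $n$ factors whose arities and variable degrees are bounded by a constant. Messages with $D(w,\lambda)\le D_k(w)$ can be found with $\mathrm{poly}(k,n)$ FMO calls on a forest, and with $2^{O(kn)}$ calls in general.*

The next two results show that the polynomial dependence on $n$ and the exponential dependence on $k$ are both needed. They concern training with one example, $d=1$ and $C=1$. They apply to every randomized algorithm that finds a $\frac1{40}$-optimal $w$ with probability $2/3$, even with dense messages and unlimited computation.

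**Theorem 4** (Trees). *For every $\eta>0$ there is a family of bounded-degree trees with $n$ unary and pairwise factors, each having an $O(\log^2n)$-sparse optimum, on which $\Omega(n^{2-\eta})$ FMO calls are necessary.*

**Theorem 5** (Cycles). *There is a family of problems with two variables, five factors and offsets of size $\mathrm{poly}(K)$, each having a $k$-sparse optimum with $k=O(\log K)$, on which $\Omega(K)=2^{\Omega(k)}$ FMO calls are necessary.*

In particular, on general graphs no FMO method, including that of [15], has an iteration bound polynomial in the sparsity, the dimension, the graph size and the bit length.

## 5 Appendix A: Proof of Theorem 1

**Lemma 1** (Soundness). *Any $k$-sparse messages $\lambda$ give a $k$-sparse potential with $\pi(z)-\pi(s)=D(w,\lambda)$. Its tight edges are the maximizers in (1). If $t>2k$, every witness from $u$ to $v$ has weight at most $\pi(v)-\pi(u)$.*

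*Proof.* Let $M_f$ be the $f$-th term of (1), with factors numbered in chain order. Put $\pi(s)=0$ and $\pi(z)=\sum_fM_f$. For a label $a$ in layer $j$, belonging to variable $x$, put
$$\pi(a)=\sum_{f\le j}M_f-\sum_{f\le j,\ f\ni x}\lambda_{xf}(a).$$
The messages at each variable sum to zero. Therefore $\pi$ increases along the edge $y_f$ by $M_f-\sum_{x\in f}\lambda_{xf}(y_x)$. This is at least $\theta_f(y_f;w)$, with equality exactly at maximizers.

The last claim follows by induction on the witness. In a quorum, at most $2k$ members have an exceptional label on a side with distinct labels. Any other member has weight at most $\pi(v)-\pi(u)$, so the quorum does too. ∎

**Lemma 2** (Coverage). *After Beam$(e,I)$, every path from $e$ to an inactive label of a layer $j\in I$ has weight at most $H(e,*_j)$. After Sweep$(I,m)$, every path from an inactive label of a layer $i\in I$ to a label of layer $m$ outside $Z$ has weight at most $H(*_i,*_m)$.*

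*Proof.* For a beam, split the path at its first inactive label after $e$, in layer $j'$. The first part was a route when $j'$ was processed, and its end was not chosen. So $t$ routes at least as heavy were chosen, and their quorum bounds it. The second part is bounded because $I$ is settled.

For a sweep, split the path at its last inactive label before layer $m$, in layer $i'$. The first part is bounded because $I$ is settled. The second part is a route to some $e\notin Z$ whose start stayed inactive throughout iteration $i'$.

If $e\notin E$ in that iteration, step 1 found $t$ routes at least as heavy, and they form a quorum in $\Gamma_{i'}$. If $e\in E$, step 2 found a bundle of routes at least as heavy, and one of them has weight at most $\Phi(i')$ because $e\notin Z$. In both cases the second part has weight at most $\Phi(i')$. ∎

The main step is to show that a sweep returns few labels, however long its interval is.

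**Lemma 3** (Few exits). *Consider a layered graph with integer weights and last layer $m$, in which every witness has weight in $[-R,R]$, where $R\ge2$. Let $\Phi(i)$ be the largest weight of a witness from $*_i$ to $*_m$. Let $e_1,\dots,e_B$ be distinct labels of layer $m$, and let $i_1\le\dots\le i_B<m$. Suppose that for each $r$ there is a bundle of $t^2+t$ paths, from distinct labels of layer $i_r$ to $e_r$, all heavier than $\Phi(i_r)$. Then $B=O(t^2\log R)$.*

*Proof.* **Step 1: the bundles are nearly disjoint.** Call a bundle path *redundant* if some label $v$ on it, other than its end, has $t$ paths to distinct labels of layer $m$ that are each at least as heavy as its own suffix from $v$. A redundant path gives a witness from its start to $*_m$ of at least its own weight. Thus $t$ redundant paths in bundle $r$ would form a quorum heavier than $\Phi(i_r)$, which is impossible.

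Delete the redundant paths. Each bundle keeps more than $t^2$ paths. Each label now lies on paths of fewer than $t$ bundles, since otherwise the path with the lightest suffix from that label would be redundant.

Put $\tau=2t^2$. Suppose $\tau$ paths from distinct bundles cross layers $i<j$. We can greedily pick $t$ of them with distinct labels in both layers, because each pick eliminates fewer than $2t$ paths. Hence:

(★) If $\tau$ paths from distinct bundles each have weight at least $x$ between layers $i$ and $j$, then some witness from $*_i$ to $*_j$ has weight at least $x$.

**Step 2: reduced weights.** We may assume $B\ge7\tau$. By (★), $\Phi(j)$ is finite for $j\ge i_\tau$, and we use only these layers from now on. Set $\Phi(m)=0$. Add $\Phi(j)-\Phi(i)$ to the weight of every path or witness from layer $i$ to layer $j$. In these reduced weights:

- (a) Every witness from $*_i$ to $*_j$ has weight at most 0, by the maximality of $\Phi(i)$.
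- (b) Every bundle path starting in these layers has weight at least 1.
- (c) Among paths from distinct bundles, fewer than $\tau$ have positive weight between any two given layers, by (★) and (a).

Call a pair of integers $(x,\Delta)$ a *stage* if there are $7\tau$ paths, from distinct bundles among the first $x$, whose suffixes from layer $i_x$ have weight at least $-\Delta$. Then $(7\tau,2R)$ is a stage. By (c), no stage has $\Delta<0$.

Let $(x,\Delta)$ be a stage with $x+16\tau\le B$, and put $\Delta'=\lfloor\Delta/2\rfloor$. We will find a stage $(x',\Delta'-1)$ with $x'\le x+16\tau$. This can happen only $O(\log R)$ times, which proves the lemma.

**Step 3: an interval that is cheap to cross.** Let $j_0=i_x$, $j_1=i_{x+8\tau}$ and $j_2=i_{x+16\tau}$. By (c), at least $4\tau$ paths of the stage have nonpositive weight on each of $[j_0,j_1]$, $[j_1,j_2]$ and $[j_2,m]$. Each of them has weight at least $-\Delta'$ on one of the first two intervals. So on one of these intervals, call it $[i,j]$, at least $2\tau$ paths have weight at least $-\Delta'$.

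Fix $l\in[i,j]$. By (c), at least $\tau$ of these paths have nonpositive weight on $[l,j]$, and hence weight at least $-\Delta'$ on $[i,l]$. By (★),
$$\text{for every } l\in[i,j],\text{ some witness from }*_i\text{ to }*_l\text{ has weight at least }-\Delta'.\tag{3}$$

**Step 4: the next stage.** Let $x'=x+8\tau$ if the first interval was chosen, and $x'=x+16\tau$ otherwise. The $8\tau$ bundles numbered $x'-8\tau+1,\dots,x'$ start in $[i,j]$. Call one of them *high* if all its paths have weight greater than $\Delta'$ up to layer $j$.

Consider a high bundle, starting in a layer $l<j$. By (a), its paths meet layer $j$ in fewer than $t$ labels. It has more than $t^2$ paths, so $t$ of them share a label $v$ there. These form a quorum from $*_l$ to $v$ of weight greater than $\Delta'$. Together with (3), this gives a witness of positive weight from $*_i$ to $v$.

By (a), fewer than $t$ labels of layer $j$ have such a witness. Each of them lies on fewer than $t$ bundles. So fewer than $t^2\le\tau$ bundles are high.

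At least $7\tau$ bundles therefore have a path of weight at most $\Delta'$ up to layer $j$. By (b), its suffix from $j=i_{x'}$ has weight at least $1-\Delta'$. Thus $(x',\Delta'-1)$ is a stage. ∎

**Lemma 4.** *For every $t\ge2$, the full algorithm returns $a$-sparse messages $\lambda$, with $a=O(t^3\log L\log(LW))$, and a witness from $s$ to $z$ of weight at least $D(w,\lambda)$. It makes $O(ta^2)$ calls per factor and takes $L\cdot\mathrm{poly}(a)$ further time.*

*Proof.* **Correctness.** We show by induction that Algorithm 3 settles its interval. Take a path with inactive ends in layers $i\le m\le j$, and let $e$ be its label in layer $m$. If $e\in Z$, Lemma 2 bounds its weight by $H(*_i,e)+H(e,*_j)$. Otherwise it bounds the weight by $H(*_i,*_m)+H(*_m,*_j)$. Both sums are at most $H(*_i,*_j)$.

Collapse the chain, keeping a label of a variable if it is active in either of that variable's layers. By Fact 1, the optimal messages $\lambda$ have $D(w,\lambda)$ equal to the weight of a pseudo-labeling. If this is a path, it is the required witness. Otherwise it breaks into paths, and the labels on both sides of each break are inactive. The beams from $s$ and $z$ bound the first and last paths. The others are bounded because $[1,n]$ is settled. So $D(w,\lambda)\le H(s,z)$, and a longest-path computation on the recorded witnesses returns the required witness.

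**Sparsity.** Consider the coarse graph on all layers marked by one sweep. Its part from a marked layer $i$ onward is exactly $\Gamma_i$, since a sweep does not change a layer after processing it. Each bundle route gives a path in this graph that is at least as heavy. Lemma 3, with $R=2LW$, gives $|Z|=O(t^2\log R)$.

At each of the $O(\log L)$ levels of recursion, a layer receives $O(t^3)$ labels from a sweep and at most $t|Z|$ from beams. This proves the bound on $a$.

**Cost.** Look up all scores between active labels, and between $Y$ and the adjacent active labels. This takes $O(ta^2)$ calls per factor, because $|Y|=O(ta)$ and each layer is a midpoint only once.

Heaviest routes from the current active labels to $e$, to $Y$, or to the nearest marked layer are updated layer by layer in $\mathrm{poly}(a)$ time. Given these values as messages, each new label is found with one FMO call.

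The graph $\Gamma_i$ has $\mathrm{poly}(a)$ nodes. Its heaviest witnesses are found by dynamic programming over pairs of layers, in order of increasing distance. For each pair of layers, treat node pairs containing zero, one and two formal nodes, in that order. A quorum with distinct labels on one side is found by selecting the $t$ largest values. A quorum with distinct labels on both sides is a bottleneck matching of size $t$. Witnesses are stored by pointers to their parts, so the total time and space are $L\cdot\mathrm{poly}(a)$. ∎

**Proof of Theorem 1.** Apply Lemma 4 with $t=2k+1$. By Lemma 1, the witness has weight at most $D_k(w)$. ∎

**Proof of Corollary 1.** Sort the unigram scores, and run Lemma 4 with $t=2,4,8,\dots$ until the witness is a path. Its weight is at least $D(w,\lambda)$, so it is then a MAP labeling. For $t>K$ there are no quorums, so the procedure stops.

Suppose that $k^*$-sparse decoding messages exist and $t\ge2k^*+2$. Let $\pi$ be their potential. The witness has weight at least the MAP value, which is $\pi(z)-\pi(s)$. By Lemma 1, every part of its concatenation is therefore tight.

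Suppose one part is a quorum. At least two of its members avoid the exceptional labels, and both are tight. They have distinct labels on one side. By induction, a tight witness that starts or ends at a label contains a tight edge at that label. One factor then has two tight edges, contradicting uniqueness. So the witness is a path. The running time follows from Section 3.2. ∎

## 6 Appendix B: Proof of Theorem 2

A witness compares scores at one value of $w$. To obtain a cut that holds at other values, we replace the minimum in each quorum by a Tverberg point. Vaidya and Garg [14] used such points to tolerate faulty inputs, and finding them by a random partition is also known [5].

**Lemma 5** (Affine witnesses). *Let $t=(2k+1)r$ for a suitable $r=O(d^2\log(2kd))$. Take a witness from $u$ to $v$ whose edge weights are at most the scores at $w$. One can compute an affine function $g$ on $\mathbb R^d$ such that:*

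1. *$g(w)$ is at least the weight of the witness;*
2. *$g(w')\le\pi(v)-\pi(u)$ for every $w'$ and every $k$-sparse potential $\pi$ for the scores at $w'$.*

*Proof.* For an edge, use its score. For a concatenation, add the functions.

For a quorum, regard the $t$ functions of its members as points of $\mathbb R^{d+1}$. Partition them into $2k+1$ classes whose convex hulls have a common point, and let $g$ be that point. Property 1 holds for any convex combination of the members. For property 2, at most $2k$ members have an exceptional label on a side with distinct labels. Some class contains none of these members, and $g$ is a convex combination of that class.

To find the partition, recall that the points have a centerpoint $c$: every closed halfspace containing $c$ contains at least $t/(d+2)$ of them. By the $\varepsilon$-net theorem [6], a random set of $r$ of the points meets all these halfspaces with probability at least $1-1/(4k+2)$. Its hull then contains $c$. So a random partition into equal classes works with probability at least $1/2$. A linear program tests this and finds a common point, and we repeat until it succeeds. ∎

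**Proof of Theorem 2.** Let $(w^*,\lambda^*)$ attain $P_k$. Each $D_i$ is nonnegative and $P(0,0)\le NG^2$, so $\|w^*\|\le G\sqrt{2N}$. Let $\mathcal B$ be the ball of radius $G\sqrt{2N}+1$ about the origin. The function $P(\cdot,\lambda^*)$ is $\mathrm{poly}(N,G)$-Lipschitz on $\mathcal B$. Hence it is at most $P_k+\epsilon/2$ on a ball $\mathcal B^*\subseteq\mathcal B$ of radius $\epsilon/\mathrm{poly}(N,G)$.

Given $w\in\mathcal B$, round all scores down to multiples of $\gamma=\epsilon/(4GN)$. When the messages are multiples of $\gamma$, an FMO for the true scores also maximizes the rounded scores. Apply Lemmas 4 and 5 to each example $i$, obtaining messages $\lambda_i$ and an affine function $g_i$.

To control bit lengths, replace the function produced at each quorum by one with short coefficients that is smaller by an amount in $[0,\gamma/4]$ throughout $\mathcal B$. Property 2 survives on $\mathcal B$. When a witness is unfolded by choosing one member of each quorum, the intervals spanned by these quorums form a laminar family, with at most two quorums per interval. So property 1 loses at most $\gamma$ per factor. Rounding the scores loses another $\gamma$ per factor.

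The convex function $F(w')=\frac12\|w'\|^2+C\sum_ig_i(w')$ therefore satisfies
$$F(w)\ge P(w,\lambda)-\epsilon/2,\qquad F(w')\le P(w',\lambda^*)\quad\text{for all }w'\in\mathcal B.$$
If $P(w,\lambda)>P_k+\epsilon$, then $F(w')<F(w)$ on $\mathcal B^*$. In that case $\langle\nabla F(w),w'-w\rangle<0$ on $\mathcal B^*$.

Run the ellipsoid method with these cuts, and separate from $\mathcal B$ whenever an iterate leaves it. After $O(d^2\log(NG/\epsilon))$ steps, the ellipsoid has smaller volume than $\mathcal B^*$. So some iterate has $P(w,\lambda)\le P_k+\epsilon$, and we return the best iterate. The cost bounds follow from Lemma 4, with $t=O(kd^2\log(2kd))$ and $W=\mathrm{poly}(NG/\epsilon)$. ∎

## 7 Appendix C: Proofs for Trees and Cycles

### 7.1 Proof of Theorem 3

This is the refinement scheme of [13], applied to Fact 1. In each round, compute an optimal solution $(q_f)$ of the collapsed model, and activate every label that it uses.

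Let $A^*$ support the best $k$-sparse messages. It has $O(kn)$ labels in total, so within $O(kn)$ rounds some round activates no new label of $A^*$. In that round, each label of $A^*$ is either already active or has zero mass. The solution is then feasible in Fact 1 for $A^*$, so its value is at most $D_k(w)$. Later rounds do not increase the value.

On a forest the solution is a pseudo-labeling, so a round activates $O(n)$ labels. In general, a basic solution uses $O(n+\sum_j|A_j|)$ configurations, so this quantity grows by a constant factor per round. Filling in the collapsed tables takes a number of calls polynomial in that quantity. ∎

### 7.2 Proof of Theorem 4

We use the following result [7, 10]. Take an alternating AND/OR tree of depth $r$ with $M$ bottom gates, each reading one bit from Alice and one from Bob. Its bounded-error randomized communication complexity is at least $M/c^r$, for a universal constant $c$.

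**Construction** Take a complete $b$-ary tree of depth $h$. A node $v$ at depth $l$ has a variable $X_v$ with labels $[b]^l\cup\{\circ\}$ and a variable $X'_v$ with labels $[b]^{l+1}\cup\{\circ\}$. The true labeling is $\circ$ everywhere. The following factors score 0 when satisfied and $-1$ otherwise.

- Either $X'_v$ extends $X_v$ by one symbol, or both are $\circ$.
- $X_u=X'_v$ for each child $u$ of $v$.
- At a leaf $v$, one unary factor requires $X'_v=\circ$ or $\alpha(v,X'_v)=1$. A second does the same for $\beta$.

Alice holds the bits $\alpha$ and Bob holds the bits $\beta$. A last factor scores $1-w$ when the root variable is the empty string, and 0 otherwise. There are $n=\Theta(b^h)$ factors.

Let $\Psi$ state that the root can take the empty string with all constraints satisfied. This formula alternates an OR over symbols with an AND over children. It has $b^{2h+1}$ bottom gates $\alpha\wedge\beta$ and depth $2h+2$.

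If $\Psi=1$, the loss is $\max(0,1-w)$ and zero messages attain it. So $w^*=1$.

If $\Psi=0$, activate the empty string at the root. Whenever $x$ is active at $X_v$, activate all its extensions at $X'_v$. For an internal node $v$, also activate each extension at one child whose subformula is false.

At $w=0$, a pseudo-labeling of positive score must use the empty string at the root and satisfy every constraint. It is then forced along active labels down to a leaf, where it violates a unary factor. By Fact 1, messages on these labels achieve $D(0,\lambda)=0$. So $w^*=0$.

**Sparsity** Before building the instance, the players use public randomness to permute the $b$ subformulas of every internal AND gate independently. This preserves $\Psi$ and makes each chosen child uniform and independent.

Let $N_v$ count the active labels of $X_v$. Given $N_v$, the count $N_u$ at a child is $\mathrm{Bin}(bN_v,1/b)$, so
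$$\mathbb E\big[e^{\sigma N_u}\mid N_v\big]\le e^{(e^\sigma-1)N_v}.$$
Since $e^{1/(l+1)}-1\le1/l$, induction gives $\mathbb E\,e^{N_v/(l+1)}\le e$ at depth $l$. By Markov's inequality and a union bound, with probability $0.99$ every variable has $O(bh\log n)$ active labels.

**Conclusion** The objective is 1-strongly convex, so a $\frac1{40}$-optimal $w$ determines $\Psi$. The players can simulate each FMO call with $O(\log n)$ bits, by having the owner of the factor send its answer. The number of calls is therefore $\Omega\big(b^{2h+1}/(c^{2h+2}\log n)\big)$. This is $\Omega(n^{2-\eta})$ for a large enough constant $b$. ∎

### 7.3 Proof of Theorem 5

**Construction** Take a complete binary tree of depth $h$, in which at most one leaf is *dead*. Two variables $X,Y$ have a true label $\circ$ and labels $(v,r)$, where $v$ is a node and $r\in\mathbb Z_4$. Thus $K=\Theta(2^h)$. Four factors score 0 when satisfied and $-M$ otherwise, where $M=8\cdot4^h$.

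1. $X=Y$.
2. Either $X=Y=\circ$, or $X=(v,r)$ and $Y=(v,r+1)$ for some $v,r$.
3. If $X=(v,r)$ with $v$ internal and $r\in\{0,1\}$, then $Y$ is a label of the $r$-th child of $v$.
4. $Y$ is not a label of a dead leaf.

The fifth factor scores $1-w$ if $X$ is a label of the root and $Y$ is not. Otherwise it scores 0.

**No dead leaf** In both variables, give each label at depth $l$ mass $4^{-l}/8$, and put the remaining mass on $\circ$. The mass of $(v,r)$ equals the total mass of a child of $v$. So each of the first four factors has a distribution with these marginals that pays no penalty. The root has mass $1/2$, so the LP loss is at least $(1-w)/2$.

At $w=1/2$, give the fifth factor the messages $-1/4$ on the root labels of $X$ and $+1/4$ on those of $Y$. Give the first factor the opposite messages. Then $D=1/4$, which matches the lower bound. Hence $w^*=1/2$, with 4-sparse messages.

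**One dead leaf** Activate the $k=4(h+1)$ labels on the path from the root to the dead leaf. Take any solution in Fact 1. Let $p,q$ be its marginals for $X,Y$ on these labels, and let $\xi$ be its total mass on violated configurations. Write $q(v)=\sum_rq(v,r)$.

The first two factors give $|p(v,r)-q(v,r)|\le\xi$ and $|p(v,r)-q(v,r+1)|\le\xi$. Hence $q(v)\le4p(v,r)+16\xi$ for every $r$. If $u$ is the child of $v$ on the path, the third factor then gives
$$q(v)\le4q(u)+20\xi.$$
The dead leaf has mass at most $\xi$. By induction, $q(\text{root})+7\xi\le8\cdot4^h\xi$.

At $w=0$, the fifth factor thus earns at most $q(\text{root})+4\xi\le M\xi$, while the penalties total $M\xi$. So $D_k(0)=0$ and $w^*=0$.

**Conclusion** By strong convexity, no $w$ is $\frac1{40}$-optimal in both cases. Let the oracle break ties by a fixed order. With no dead leaf, $Q$ calls to the fourth factor return labels of at most $Q$ leaves. Killing any other leaf changes none of the answers. For a uniformly random dead leaf, the two executions therefore agree with probability at least $1-Q/2^h$. Success with probability $2/3$ in both cases requires $Q\ge2^h/3$. ∎
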